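\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=2.2cm,right=2.2cm,top=2.5cm,bottom=2.2cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ee}{{\rm e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\KL}{KL}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Learning when to arrive]{Learning when to arrive\\ at a finite customer-pool queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A finite pool of customers choose when to arrive, within a bounded period, at a FIFO single-server queue with general service times. We ask whether day-to-day learning settles down. Suppose that the marginal cost of delay increases neither with the arrival time nor with the time at which service starts, as with linear waiting and tardiness costs. We prove that the expected cost is then a monotone operator of the arrival-time distribution. Consequently, logit response to past average costs converges almost surely (given finite second moments), and the time average of regret-free play approaches the set of equilibria. For continuous positive marginal costs the condition is sharp: whenever it fails, there are time preferences and a three-customer instance with a unique symmetric equilibrium in which precise logit response almost surely does not converge.
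\end{abstract}

\maketitle

\section{Introduction}
This paper is about a single-server queue that is visited, day after day, by a finite pool of customers. They draw their arrival times independently from a common distribution, the {\em day profile}. They have generally distributed service times and are served in order of arrival, after any work that is present at the start of the day. Boxma, Kella and Mandjes \cite{BKM} gave an exact transient analysis of this queue for exponentially distributed arrival times, and drew attention to the game that arises when the customers choose the day profile themselves. The standard prediction for that game is an equilibrium: a profile under which nobody gains by arriving at another time.

Our objective is to find out whether customers can reach such an equilibrium by learning. They cannot be expected to compute it, as this requires the transient solution of a queue with a time-varying arrival rate. What they can do is move towards the times that were good on earlier days. Such moves shift the congestion, and could go on forever. We identify the condition on the costs that rules this out for all pool sizes and service-time distributions. It holds in particular for linear waiting and tardiness costs. The explanation is a property of the FIFO queue itself. If time is measured by the idle time of the server, then the cost that one customer imposes on a later one is the area in which two planar regions overlap, and hence is given by a positive semidefinite kernel.

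The question connects two lines of research. (i)~Arrival-time games for stochastic queues go back to Glazer and Hassin \cite{GH}; see \cite{HR} for a survey and \cite{HJW} for the underlying queue. Existence, uniqueness and shape of the equilibrium have been studied for exponential service times in \cite{HK,JS}, and for general service times in \cite{BR}. On learning there is empirical and numerical evidence. In the experiments of \cite{RSPS} the aggregate arrival times were close to the equilibrium although individual behavior was not, and agent-based simulations are reported in \cite{RS,SMF}. The convergence theorem of \cite{RSN} concerns steady-state queueing games, and has a stability condition among its assumptions. We know of no convergence theorem for learning in the arrival-time game of a stochastic queue, even with exponential service times. (ii)~For the deterministic fluid bottleneck of Vickrey \cite{VI}, day-to-day adjustment of arrival times is known to be unstable under various dynamics \cite{BBR,GYH,IR}. On the other hand, the delay at a single fluid bottleneck is a monotone operator of the inflow, which has been used to prove convergence of route choice \cite{MO,SG}. Monotone games in general are known to be favorable to learning \cite{HS}. What is new here is that the stochastic finite-pool queue defines such a game, exactly and not only in a scaling limit, together with the description of the costs for which this is so. In passing from monotonicity to convergence we adapt known techniques, which are credited where they are used.

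\smallskip

The contributions are organized as follows. Section \ref{sec:model} introduces the model, with Lipschitz costs and a compact set of admissible arrival times. It also states our condition (M): the marginal cost of delay is nonincreasing both in the arrival time and in the time at which service starts. Section \ref{sec:mon} proves the main result, that (M) makes the expected cost monotone in the day profile (Theorem \ref{thm:mon}). Section \ref{sec:eq} collects what we need about equilibria. In Section \ref{sec:post} the customers respond, with logit errors, to the average of the costs observed so far. Under (M) and finite second moments the day profile converges almost surely, and if the errors vanish slowly it approaches the set of exact equilibria (Theorem \ref{thm:post}). Section \ref{sec:reg} treats, again under (M), arbitrary behavior with small regret, both for a population and for a fixed group of customers (Theorems \ref{thm:reg} and \ref{thm:same}). Section \ref{sec:fail} shows that, for continuous positive marginal costs, (M) is also necessary for the logit rule to converge in every instance (Theorem \ref{thm:iff}). Section \ref{sec:spec} discusses specific costs, and shows that convergence can fail with two servers even for linear costs.

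\section{Model, notation, and objective}\label{sec:model}
We write $\ip{y}{F}=\int y\,\dd F$, $F(t)=F([0,t])$ and $\osc(y)=\sup y-\inf y$. For probability measures, $\|F-G\|=\sup_A|F(A)-G(A)|$ is the total variation distance, so that $|\ip{y}{F-G}|\le\osc(y)\|F-G\|$. The relative entropy is denoted by $\KL(F\,|\,G)$; Pinsker's inequality says that it is at least $2\|F-G\|^2$. We abbreviate {\em almost surely} to `a.s.'

Customers may arrive at the times in a nonempty compact set $\T\subseteq[0,\ell]$, with $\ell>0$, for instance an interval or finitely many slots. At time $0$ the server has an amount of work $V\ge0$, which it processes first. This can be the work of $k$ initial customers, as in \cite{BKM}; a constant $V$ represents an opening time before which customers may line up. A tagged customer competes with $N$ others, where $\PP(N\ge1)>0$. The leading cases are a pool of fixed size $m+1$, for which $N=m$, and a pool of Poisson size, for which $N$ has that same Poisson distribution. Service times are distributed like an a.s.\ positive random variable $B$ with mean $b$. The service times, $V$, $N$ and the arrival times are independent, and $b$, $\E V$ and $\E N$ are finite. Service is FIFO, with ties broken uniformly at random, and continues until everyone has been served.

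A customer who arrives at time $t$ and starts service at time $x\ge t$ pays
\begin{equation}\label{eq:cost}
\varphi(t,x)=h(t)+\int_t^x\psi(t,r)\,\dd r .
\end{equation}
We call $h$ the {\em time preference} and $\psi$ the {\em marginal cost of delay}. We assume that $0\le L_0\le\psi\le L$, and that $\varphi$ is Lipschitz in $t$, also with constant $L>0$. The condition that governs our results is
\begin{equation}\tag{M}
\psi(t,x)\mbox{ is nonincreasing in $t$ and in $x$, on the set }0\le t\le x .
\end{equation}
It does not involve $h$. For statements on uniqueness we use in addition
\begin{equation}\tag{U}
L_0>0,\quad\mbox{and}\quad\PP(V\le t)>0\mbox{ for all }t>0 .
\end{equation}

A day profile is a probability measure $F$ on $\T$. Let $c_F(t)$ be the expected cost of the tagged customer if he arrives at $t$ while the others use $F$. A waiting time never exceeds the total work, and arriving earlier never postpones the start of service. Therefore
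\begin{equation}\label{eq:basic}
0\le c_F-h\le L(\E V+b\,\E N),\qquad c_F(s)\le c_F(t)+L(t-s)\quad(s\le t).
\end{equation}
The most a customer can gain by deviating from $F$ is
\[
\gap(F):=\ip{c_F}{F}-\inf_{t\in\T}c_F(t).
\]
We call $F$ an {\em equilibrium} if $\gap(F)=0$; thus all equilibria in this paper are symmetric Nash equilibria. We want to know whether the profiles $F_1,F_2,\ldots$ that learning produces on successive days approach an equilibrium.

\section{Monotonicity of the expected cost}\label{sec:mon}
In this section we assume (M) and derive a lower bound on $\ip{c_F-c_G}{F-G}$. To break ties, give each customer an independent uniform mark $u\in[0,1]$. We call $z=(t,u)$ his {\em position}, and serve the customers in the lexicographic order of their positions.

\begin{itemize}
\item[$\circ$] {\em Start times.} Fix a {\em configuration}, that is, a value of $V$ and finitely many customers with their positions and service times. Let $A(z)$ be $V$ plus the service times of the customers positioned strictly before $z$. The idle time of the server in $[0,t]$ is
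\begin{equation}\label{eq:idle}
I(t)=\sup_{0\le s\le t}\big(s-A(s,0)\big)^+ .
\end{equation}
A further customer at $z=(t,u)$ finds work $A(z)-(t-I(t))$ ahead of him. His service therefore starts at
\begin{equation}\label{eq:D}
D(z)=A(z)+I(t).
\end{equation}

\item[$\circ$] {\em The effect of one customer on another.} Add to the configuration a customer with position $z'=(t',u')$ and service time $B$. If $z'>z$, then $D(z)$ does not change. If $z'<z$, then $A(z)$ increases by $B$, and by \eqref{eq:idle} the idle time $I(t)$ becomes $\max\{I(t'),I(t)-B\}$. So $D(z)$ becomes $A(z)+\max\{I(t')+B,I(t)\}$, and the cost at $z$ increases by
\begin{equation}\label{eq:incr}
\int 1_{\{I(t)\le x<I(t')+B\}}\,\psi\big(t,A(z)+x\big)\,\dd x .
\end{equation}
Associate with each position the planar region
\[
R(z):=\big\{(x,w):\ I(t)\le x<I(t)+B,\ \ 0<w<\psi(t,A(z)+x)\big\},
\]
where $A$ and $I$ refer to the original configuration. For $z'<z$ we have $I(t')\le I(t)$, so the bases of $R(z')$ and $R(z)$ intersect in $[I(t),I(t')+B)$. On this interval $R(z)$ is the lower of the two regions, by (M), because $t'\le t$ and $A(z')\le A(z)$. Hence \eqref{eq:incr} equals
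\begin{equation}\label{eq:K}
K(z',z):={\rm area}\big(R(z')\cap R(z)\big)\in[0,LB].
\end{equation}
Note that $K$ is symmetric, although only the earlier customer affects the later one.

\item[$\circ$] {\em A sum of squares.} Let $F$ and $G$ be day profiles, and let $\nu$ be the product of $F-G$ with the uniform distribution of the marks. Condition on $N=n\ge1$, and switch the other customers from $G$ to $F$ one at a time. In the $j$-th switch, the remaining $n-1$ customers form a random configuration in which $j-1$ use $F$ and $n-j$ use $G$. Let $I_j$, $R_j$ and $K_j$ refer to this configuration and to the independent service time $B$ of the switching customer. The cost without that customer cancels, so that
\begin{equation}\label{eq:tele}
c_F(t)-c_G(t)=\sum_{j=1}^n\E\int_0^1\!\!\int 1_{\{z'<(t,u)\}}\,K_j\big(z',(t,u)\big)\,\nu(\dd z')\,\dd u .
\end{equation}
Integrate against $F-G$. As $\nu$ has no atoms and $K_j$ is symmetric, the integral over $\{z'<z\}$ is half of the integral over all pairs. By \eqref{eq:K} and Fubini's theorem,
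\begin{equation}\label{eq:sos}
\ip{c_F-c_G}{F-G}=\frac12\sum_{j=1}^n\E\iint\Big(\nu\{z:(x,w)\in R_j(z)\}\Big)^2\,\dd x\,\dd w\ \ge\ 0 .
\end{equation}

\item[$\circ$] {\em A strictly positive bound.} Put $\Psi_j(x):=\nu\{(t,u):I_j(t)\le x\}$, which vanishes outside $[0,I_j(\ell))\subseteq[0,\ell)$. For $0<w<L_0$ the integrand in \eqref{eq:sos} is $(\Psi_j(x)-\Psi_j(x-B))^2$. On $[0,\ell)$ the function $\Psi_j$ is a telescoping sum of $\lceil\ell/B\rceil$ translates of $\Psi_j-\Psi_j(\cdot-B)$. Thus
\[
\|\Psi_j-\Psi_j(\cdot-B)\|_{L^2}^2\ge\lceil\ell/B\rceil^{-2}\,\|\Psi_j\|_{L^2}^2 .
\]
If the $j$-th configuration leaves the system empty at time $t$, then $I_j$ increases strictly just after $t$, and so $\Psi_j(I_j(t))=F(t)-G(t)$. The substitution $x=I_j(t)$ gives
\[
\|\Psi_j\|_{L^2}^2=\int_0^\ell\big(F(t)-G(t)\big)^2\,1_{\{{\rm empty\ at\ }t\}}\,\dd t .
\]
The system is certainly empty at $t$ if $V\le t$ and nobody has arrived yet. Summed over $j$, the probabilities that nobody has arrived equal
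\[
\sum_{j=1}^n(1-F(t))^{j-1}(1-G(t))^{n-j}\ge\max\{1-F(t),1-G(t)\}^{n-1}\ge|F(t)-G(t)|^{n-1}.
\]
\end{itemize}

We now average over $N$. Define $\kappa:=\frac12L_0\,\E[\lceil\ell/B\rceil^{-2}]$, $\Lambda:=Lb\,\E N$ and
\[
\rho(F,G):=\int_0^\ell\E\big[|F(t)-G(t)|^{N+1}1_{\{N\ge1\}}\big]\,\PP(V\le t)\,\dd t .
\]
The last two steps give the first inequality below, and the second follows from \eqref{eq:K} and \eqref{eq:tele}.

\begin{theorem}\label{thm:mon}
Assume {\rm (M)}. Then, for all day profiles $F$ and $G$,
\begin{equation}\label{eq:mon}
\ip{c_F-c_G}{F-G}\ge\kappa\,\rho(F,G)\ge0,
\end{equation}
and
\begin{equation}\label{eq:lip}
\sup_{t\in\T}|c_F(t)-c_G(t)|\le\Lambda\,\|F-G\| .
\end{equation}
If {\rm (U)} holds as well, then $\kappa\,\rho(F,G)>0$ whenever $F\ne G$.
\end{theorem}

\begin{remark}
Identity \eqref{eq:sos} was obtained one configuration at a time. It therefore remains true if the server also handles, in FIFO order, an arbitrary independent stream of other customers with finite expected total work, such as customers with appointments. These are simply made part of the configuration. \hfill$\Diamond$
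\end{remark}

\section{Equilibria}\label{sec:eq}
This section prepares the convergence results; we continue to assume (M). Because of ties, $c_F(t)$ is not weakly continuous in $F$. We first show that the gap is nevertheless lower semicontinuous. Let $F_n\to F$ weakly.

\begin{itemize}
\item[$\circ$] Generate the arrival times of all customers, including the tagged one, by applying the quantile functions of $F_n$ and $F$ to the same uniform variables. Serving in the order of these variables is FIFO with random tie-breaking. The order does not depend on $n$ and the arrival times converge a.s., so the start times converge a.s. By dominated convergence, $\ip{c_{F_n}}{F_n}\to\ip{c_F}{F}$.

\item[$\circ$] Keep these arrival times for the other customers, but now break ties by independent marks that do not depend on $n$. Fix $t\in\T$. If $t$ is a limit of smaller points of $\T$, let $s<t$ be such a point; otherwise let $s=t$. For large $n$, every customer who precedes $(s,u)$ in the $n$-th system precedes $(t,u)$ in the limit system. This is clear if $s<t$. If $s=t$, it holds because arrival times that converge to $t$ are eventually at least $t$. The time at which the server clears $V$ and a set of customers is monotone in that set and continuous in their arrival times. Hence the upper limit of the start times at $(s,u)$ is at most the start time at $(t,u)$ in the limit system. By Fatou's lemma, $\limsup_nc_{F_n}(s)\le c_F(t)+L(t-s)$. As $t$ is arbitrary and $t-s$ can be made arbitrarily small, $\limsup_n\inf c_{F_n}\le\inf c_F$.
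\end{itemize}
Together these observations give $\gap(F)\le\liminf_n\gap(F_n)$.

Next we introduce customers who perceive costs with some error. Fix a day profile $\mu$ and a number $q>0$ such that
\begin{equation}\label{eq:mu}
\mu([t-\delta,t])\ge q\,\delta/\ell\qquad\mbox{for all }t\in\T,\ 0<\delta\le\ell .
\end{equation}
For finitely many slots one can take the uniform distribution. For any $\T$ one can take the law of the first point of $\T$ after a uniform point of $[-\ell,\max\T]$, with $q=\frac12$. The {\em logit response} with precision $\theta>0$ to a cost curve $y$ is the day profile
\[
\LL_\theta(y)(\dd t):=\frac{\ee^{-\theta y(t)}\,\mu(\dd t)}{\ip{\ee^{-\theta y}}{\mu}},
\]
and $F$ is a {\em logit equilibrium} if $F=\LL_\theta(c_F)$.

The functions that satisfy both bounds in \eqref{eq:basic} form a convex subset of $L^1(\mu)$, which is compact by Helly's theorem. The map $y\mapsto c_{\LL_\theta(y)}$ sends this set into itself, and is continuous by \eqref{eq:lip}. By Schauder's theorem a logit equilibrium exists. If $F$ and $G$ are logit equilibria for precisions $\theta$ and $\theta'$, then Pinsker's inequality and \eqref{eq:mon} give
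\begin{align}
4\|F-G\|^2\le\KL(F\,|\,G)+\KL(G\,|\,F)&=\ip{\theta'c_G-\theta c_F}{F-G}\notag\\
&\le|\theta'-\theta|\,\osc(c_G)\,\|F-G\| .\label{eq:path}
\end{align}
So there is only one logit equilibrium $F^\theta$ for each $\theta$, and it is Lipschitz in $\theta$. Write $c^\theta:=c_{F^\theta}$. For any $t\in\T$ and $\theta\ge1/(L\ell)$, we use \eqref{eq:basic} and \eqref{eq:mu} with $\delta=1/(\theta L)$ to find
\[
\theta\ip{c^\theta}{F^\theta}=-\log\ip{\ee^{-\theta c^\theta}}{\mu}-\KL(F^\theta\,|\,\mu)\le\theta c^\theta(t)+1+\log(\theta L\ell/q).
\]
Hence $\gap(F^\theta)\to0$ as $\theta\to\infty$. The day profiles form a weakly compact set, so lower semicontinuity yields an equilibrium. Finally, two equilibria $F$ and $G$ satisfy $\ip{c_F}{F-G}\le0\le\ip{c_G}{F-G}$, which by \eqref{eq:mon} forces $\kappa\rho(F,G)=0$. In summary:

\begin{proposition}\label{prop:eq}
Assume {\rm (M)}. Equilibria exist, and every weak limit of day profiles whose gaps tend to zero is an equilibrium. Under {\rm (U)} there is only one. For each $\theta>0$ there is a unique logit equilibrium $F^\theta$, and
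\[
\gap(F^\theta)\le\frac{1+\log(\theta L\ell/q)}{\theta}\qquad\mbox{for }\theta\ge\frac1{L\ell}.
\]
\end{proposition}

\section{Learning from posted averages}\label{sec:post}
Suppose that on day $d$ the customers draw their arrival times from $F_d$, all other random quantities being sampled afresh. A record is kept of $V$ and of the arrival and service times of $N$ customers. For a pool of fixed size this means that one randomly chosen customer is left out; for a Poisson pool everybody is recorded. Let $C_d(t)$ be what a customer arriving at $t$ would have paid among the recorded customers, averaged over the tie-breaking. Its conditional mean, given the past, is $c_{F_d}(t)$. The average of these curves is posted, and the customers of the next day respond to it:
\begin{equation}\label{eq:rule}
y_d:=\frac1d\sum_{i=1}^dC_i,\qquad F_{d+1}:=\LL_{\theta_d}(y_d),
\end{equation}
with $F_1$ arbitrary. Rules of this kind are classical in transportation research \cite{HO}. They do not require knowledge of the distributions of $N$, $V$ or $B$.

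We assume (M), and that $X:=L(V+B_1+\dots+B_N)$ has a finite second moment $\sigma^2$. We consider two choices of the precisions: either $\theta_d$ is constant, or
\begin{equation}\label{eq:slow}
\theta_d\uparrow\infty\qquad\mbox{and}\qquad d\,(\theta_{d+1}^2-\theta_d^2)\to0,
\end{equation}
as for $\theta_d=(\log(d+1))^{1/3}$. In both cases $\theta_d^2=O(\log d)$. As is common for logit learning in monotone games (cf.\ \cite{GP}), we track a relative entropy:
\begin{equation}\label{eq:H}
H_\theta(y):=\KL\big(F^\theta\,|\,\LL_\theta(y)\big)=\theta\ip{y-c^\theta}{F^\theta}+\log\ip{\ee^{-\theta y}}{\mu}-\log\ip{\ee^{-\theta c^\theta}}{\mu}.
\end{equation}
For bounded $f$ we have $H_\theta(y+f)-H_\theta(y)=\theta\ip{f}{F^\theta}+\log\ip{\ee^{-\theta f}}{\LL_\theta(y)}$. Jensen's inequality and Hoeffding's lemma thus give
\begin{equation}\label{eq:JH}
0\le H_\theta(y+f)-H_\theta(y)-\theta\ip{f}{F^\theta-\LL_\theta(y)}\le\tfrac18\theta^2\osc(f)^2 .
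\end{equation}

Let $X_d$ be the value of $X$ on day $d$. Then $0\le C_d-h\le X_d$, and $0\le c_F-h\le\sigma$ for every $F$. In particular $\osc(C_{d+1}-y_d)\le O_{d+1}:=X_{d+1}+d^{-1}\sum_{i\le d}X_i$, and $\E O_{d+1}^2\le4\sigma^2$. Put $Y_d:=H_{\theta_d}(y_d)$. With $\theta=\theta_d$, write
\[
(d+1)(y_{d+1}-y_d)=\big(C_{d+1}-c_{F_{d+1}}\big)+\big(c_{F_{d+1}}-c^\theta\big)+\big(c^\theta-y_d\big),
\]
and integrate each of the three terms against $\theta(F^\theta-F_{d+1})$.
\begin{itemize}
\item[$\circ$] The first gives a martingale difference $\xi_{d+1}$, with $|\xi_{d+1}|\le\theta_d(X_{d+1}+\sigma)$.
\item[$\circ$] The second gives a nonpositive number, by Theorem \ref{thm:mon}.
\item[$\circ$] The third gives at most $-Y_d$, by the left inequality in \eqref{eq:JH} and $H_\theta(c^\theta)=0$.
\end{itemize}
The right inequality in \eqref{eq:JH}, applied with $f=y_{d+1}-y_d$, now yields
\begin{equation}\label{eq:rec}
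(d+1)Y_{d+1}\le d\,Y_d+\xi_{d+1}+\frac{\theta_d^2O_{d+1}^2}{8(d+1)}+r_{d+1},
\end{equation}
where $r_{d+1}:=(d+1)\big(H_{\theta_{d+1}}(y_{d+1})-H_{\theta_d}(y_{d+1})\big)$.

For constant precision $r_{d+1}=0$. Moreover $\E Y_1\le\theta^2\sigma^2/2$, by \eqref{eq:JH} with $y=c^\theta$ and $f=C_1-c^\theta$. Taking expectations in \eqref{eq:rec} and summing, we obtain $d\,\E Y_d\le\frac12\theta^2\sigma^2(1+\log d)$.

Under \eqref{eq:slow} we need a bound on $r_{d+1}$. By \eqref{eq:path} and \eqref{eq:lip}, $F^\theta$ is Lipschitz in $\theta$ in total variation, and $c^\theta$ is bounded and Lipschitz in $\theta$ in the supremum norm. Also $y\mapsto\log\ip{\ee^{-y}}{\mu}$ is $1$-Lipschitz in that norm. So \eqref{eq:H} shows that, for a constant $C$ and all $\theta'\ge\theta$,
\[
|H_{\theta'}(y)-H_\theta(y)|\le C\,(1+\sup|y|)\,(1+\theta')\,(\theta'-\theta).
\]
By the law of large numbers $\sup|y_d|$ is a.s.\ bounded in $d$, and therefore \eqref{eq:slow} implies $r_d\to0$ a.s.

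In both cases $\sum_d\theta_d^2/d^2<\infty$. Hence the series $\sum_d\xi_{d+1}/(d+1)$ and $\sum_d\theta_d^2O_{d+1}^2/(d+1)^2$ converge a.s. We sum \eqref{eq:rec}, divide by $d$ and apply Kronecker's lemma, to conclude that $Y_d\to0$ a.s. Since $2\|F_{d+1}-F^{\theta_d}\|^2\le Y_d$, and in view of Proposition \ref{prop:eq}, we have proved the following.

\begin{theorem}\label{thm:post}
Assume {\rm (M)} and $\sigma<\infty$, and let the day profiles follow \eqref{eq:rule}.

{\rm (a)} For every constant precision $\theta>0$ we have $\|F_d-F^\theta\|\to0$ a.s., and
\[
\E\|F_{d+1}-F^\theta\|^2\le\frac{\theta^2\sigma^2\,(1+\log d)}{4d},\qquad d\ge1 .
\]

{\rm (b)} If the precisions satisfy \eqref{eq:slow}, then a.s.\ every weak limit point of $(F_d)$ is an equilibrium. If also {\rm (U)} holds, then a.s.\ $F_d$ converges weakly to the unique equilibrium.
\end{theorem}

\begin{remark}
The bound in (a) involves the model only through $\theta\sigma$. If the perception error $1/\theta$ is a fixed fraction of the cost scale $\sigma$, then the number of days needed for a given accuracy is bounded uniformly in the pool size, the service-time distribution and the number of slots. \hfill$\Diamond$
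\end{remark}

\section{Learning without regret}\label{sec:reg}
We now drop the specific rule \eqref{eq:rule}, and only require that the customers do about as well as they would have done with the best fixed arrival time. For static routing games this approach was taken in \cite{BEL}. We assume (M) throughout, and use the following form of an argument of Minty \cite{MI}. Suppose that a day profile $F$ satisfies
\begin{equation}\label{eq:minty}
\ip{c_G}{F-G}\le\varepsilon\qquad\mbox{for all day profiles }G ;
\end{equation}
the choice $G=F$ shows that $\varepsilon\ge0$. For $\lambda\in(0,1]$, let $G$ be the mixture of $F$ and the point mass at $t$ with weights $1-\lambda$ and $\lambda$. By \eqref{eq:lip} we get $\ip{c_F}{F}-c_F(t)\le\varepsilon/\lambda+2\Lambda\lambda$. Minimizing over $\lambda$ gives
\begin{equation}\label{eq:gap}
\gap(F)\le\varepsilon+\sqrt{8\Lambda\varepsilon}.
\end{equation}

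First let each day's pool be drawn from a large population, whose aggregate behavior on day $d$ is the day profile $F_d$. The average regret after $d$ days is
\[
\varepsilon_d:=\frac1d\sum_{i=1}^d\ip{c_{F_i}}{F_i}-\inf_{t\in\T}\frac1d\sum_{i=1}^dc_{F_i}(t).
\]
Let $\bar F_d:=d^{-1}\sum_{i\le d}F_i$. For every $G$, Theorem \ref{thm:mon} gives
\[
\ip{c_G}{\bar F_d-G}+\frac\kappa d\sum_{i=1}^d\rho(F_i,G)\le\frac1d\sum_{i=1}^d\ip{c_{F_i}}{F_i-G}\le\varepsilon_d .
\]
Dropping the second term on the left gives \eqref{eq:minty}. If $G$ is an equilibrium, then the first term is nonnegative and can be dropped instead. Recall that a nonnegative sequence with vanishing averages tends to zero along a set of density one. Also, under (U), $\rho(F_i,G)\to0$ implies $F_i\to G$ weakly, because $\rho(\cdot,G)$ is weakly continuous and vanishes only at $G$. This proves the next result.

\begin{theorem}\label{thm:reg}
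Assume {\rm (M)}, and let $F^\star$ be an equilibrium. Every sequence of day profiles satisfies
\[
\gap(\bar F_d)\le\varepsilon_d+\sqrt{8\Lambda\varepsilon_d}\qquad\mbox{and}\qquad\frac\kappa d\sum_{i=1}^d\rho(F_i,F^\star)\le\varepsilon_d .
\]
If $\varepsilon_d\to0$, then every weak limit point of $(\bar F_d)$ is an equilibrium. If in addition {\rm (U)} holds, then $F_d$ itself converges weakly to $F^\star$ along a set of days of density one.
\end{theorem}

Next we consider the setting of the experiments in \cite{RSPS}, in which the same $m+1$ customers meet every day. They may behave differently from one another, and may coordinate. Theorem \ref{thm:mon} does not apply to this situation. We replace it by a pathwise inequality, which extends the energy argument for the fluid queue (cf.\ \cite{MO,SG}) and has an error of the order of one service time. Let $N=m$ and $\E B^2<\infty$.

Fix arrival times $t_0,\ldots,t_m$, and let $e_i(t)$ be the expected cost of customer $i$ if he alone changes his arrival time to $t$. Fix also a day profile $G$. We compare two queues with the same $V$ and the same service times $B_0,\ldots,B_m$. Customer $i$ arrives at $t_i$ in the first queue and at $t_i'$ in the second, the $t_i'$ being independent with law $G$. Let $z_i$ and $z_i'$ be the positions, all with independent marks, and let $D$ and $D'$ be the functions \eqref{eq:D} of the two queues. For $x,x'\ge t$ define
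\[
\Phi(t,x,x'):=\int_{\min(x,x')}^{\max(x,x')}\big(\max(x,x')-r\big)\,\psi(t,r)\,\dd r\ \ge\ 0 .
\]
We run through all $2m+2$ positions in increasing order. In doing so we keep track of the current time $t$, and of the times $x$ and $x'$ at which the two servers could start a next service. Initially $t=0$ and $x=x'=V$, so that $\Phi=0$.
\begin{itemize}
\item[$\circ$] Passing to the next position $z=(s,u)$ replaces $x$ and $x'$ by $\max(x,s)$ and $\max(x',s)$, and then $t$ by $s$. The first change evidently does not increase $\Phi$, and by (M) neither does the second. Afterwards $(x,x')=(D(z),D'(z))$.
\item[$\circ$] An arrival to the first queue then adds $B_i$ to $x$. For $x>x'$ the derivative of $\Phi$ in $x$ equals $\varphi(t,x)-\varphi(t,x')$. For $x<x'$ it equals $-(x'-x)\psi(t,x)$ almost everywhere, which by (M) is at most $\varphi(t,x)-\varphi(t,x')$. So $\Phi$ increases by at most $B_i(\varphi(t,x)-\varphi(t,x'))+LB_i^2/2$. Arrivals to the second queue are treated symmetrically.
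\end{itemize}
The final value of $\Phi$ is nonnegative, and therefore
\[
0\le\sum_{i=0}^m\Big(B_i\big[\varphi(t_i,D(z_i))-\varphi(t_i,D'(z_i))+\varphi(t_i',D'(z_i'))-\varphi(t_i',D(z_i'))\big]+LB_i^2\Big).
\]
In the $i$-th bracket, delete customer $i$ from both configurations. This leaves $D(z_i)$ and $D'(z_i')$ unchanged and cannot increase $D'(z_i)$ or $D(z_i')$, so the inequality persists. The bracket is now independent of $B_i$, and its mean is $e_i(t_i)-c_G(t_i)+\ip{c_G}{G}-\ip{e_i}{G}$. Taking expectations and dividing by $(m+1)b$, we find
\[
\frac1{m+1}\sum_{i=0}^mc_G(t_i)-\ip{c_G}{G}\le\frac1{m+1}\sum_{i=0}^m\big(e_i(t_i)-\ip{e_i}{G}\big)+\frac{L\,\E B^2}{b}.
\]
The regret of customer $i$ over $d$ days is the average of $e_i(t_i)$ over these days, minus the infimum over $t$ of the average of $e_i(t)$. Averaging the last display over the days gives \eqref{eq:minty} for the empirical distribution of the arrival times, and \eqref{eq:gap} yields the following.

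\begin{theorem}\label{thm:same}
Assume {\rm (M)}, $N=m$ and $\E B^2<\infty$. Let the same $m+1$ customers choose arbitrary arrival times on each of $d$ days. Let $\hat F_d$ be the empirical distribution of all these times, and $\hat\varepsilon_d$ the mean of the customers' regrets. Then
\[
\gap(\hat F_d)\le\varepsilon+\sqrt{8\Lambda\varepsilon},\qquad\mbox{where }\varepsilon=\hat\varepsilon_d+L\,\E B^2/b .
\]
\end{theorem}

When the regrets vanish the bound is of order $\sqrt m$, whereas the cost scale $\Lambda$ is of order $m$. In this sense the pooled arrival times of a large group form an approximate equilibrium, even if no individual uses the equilibrium profile.

\section{Failure of convergence}\label{sec:fail}
To see that (M) is needed, three customers suffice. Take $N=2$, constant $V=v$ and $B=b$, three slots $t_1<t_2<t_3\le v$, and uniform $\mu$. A customer in slot $j$ with $i$ others ahead of him pays $g_{ji}:=\varphi(t_j,v+ib)$. Up to Proposition \ref{prop:three} the queue enters only through these nine numbers. Put
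\[
\Delta_j:=g_{j1}-g_{j0},\qquad\Gamma_j:=g_{j2}-2g_{j1}+g_{j0},\qquad
\tau:=2(\Delta_3-\Delta_1)+\frac{14\Gamma_3-\Gamma_2-4\Gamma_1}{9}.
\]
For a day profile $p=(p_1,p_2,p_3)$ let $P_j:=p_1+\dots+p_j$, with $P_0=0$. The number ahead of a customer in slot $j$ is binomial with two trials and a success probability that is uniform on $[P_{j-1},P_j]$. His expected cost is thus
\begin{equation}\label{eq:cj}
c_j=g_{j0}+\Delta_j(P_{j-1}+P_j)+\tfrac13\Gamma_j\big(P_{j-1}^2+P_{j-1}P_j+P_j^2\big).
\end{equation}
We choose the values $h(t_j)$, which do not affect $\Delta_j$ or $\Gamma_j$, such that $c_1=c_2=c_3$ at the uniform profile $p^\circ$. Then $p^\circ$ is an equilibrium, and a logit equilibrium for every $\theta$. Write $Z(p):=(c_2-c_1,c_3-c_2)$. Call the instance {\em $\eta$-regular} if, for some $\Delta>0$, we have $|\Delta_j-\Delta|\le\eta\Delta$ and $|\Gamma_j|\le\eta\Delta$ for all $j$. By rescaling the costs we may take $\Delta=1$.

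\begin{itemize}
\item[$\circ$] {\em Uniqueness.} For $\eta=0$ the game is of rock-paper-scissors type:
\[
c_2-c_1=\tfrac13-p_3,\qquad c_3-c_2=\tfrac13-p_1,\qquad c_1-c_3=\tfrac13-p_2 .
\]
In an equilibrium, $p_3=0$ would force $p_2=0$, which forces $p_1=0$, which forces $p_3=0$. So all slots are used, and $p=p^\circ$. A logit equilibrium has gap at most $\theta^{-1}\log3$. By compactness, for small $\eta$ and large $\theta$ all equilibria and logit equilibria therefore lie in a given small ball around $p^\circ$. There they are zeros of $Z(p)$ and of $Z(p)-\theta^{-1}(\log(p_1/p_2),\log(p_2/p_3))$, respectively. Both maps are $C^1$-close to the invertible affine map $(\frac13-p_3,\frac13-p_1)$, and hence injective on the ball. Their only zero is thus $p^\circ$.

\item[$\circ$] {\em Linear instability.} Let $\zeta_d:=(y_d(t_2)-y_d(t_1),\,y_d(t_3)-y_d(t_2))$. For constant $\theta$ we have $F_{d+1}=p(\zeta_d)$, for a smooth injective map $p(\cdot)$ with $p(0)=p^\circ$. Rule \eqref{eq:rule} becomes
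\begin{equation}\label{eq:sa}
\zeta_{d+1}=\zeta_d+\frac{1}{d+1}\big(f(\zeta_d)+\chi_{d+1}\big),\qquad f(\zeta):=Z(p(\zeta))-\zeta,
\end{equation}
with bounded martingale differences $\chi_d$. The Jacobian of $(P_1,P_2)$ with respect to $\zeta$ at $0$ is $\frac\theta9S$, where $S=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. Let $J$ be the Jacobian of $Z$ with respect to $(P_1,P_2)$ at $(\frac13,\frac23)$. By \eqref{eq:cj}, the derivatives at that point that enter $J$ are
\[
\partial_1c_1=\Delta_1+\tfrac29\Gamma_1,\quad\partial_1c_2=\Delta_2+\tfrac49\Gamma_2,\quad\partial_2c_2=\Delta_2+\tfrac59\Gamma_2,\quad\partial_2c_3=\Delta_3+\tfrac79\Gamma_3 .
\]
So $JS$ has trace $\partial_1c_2-\partial_2c_2+2\partial_2c_3-2\partial_1c_1=\tau$, and the Jacobian of $f$ at $0$ has trace $\theta\tau/9-2$. If $\tau>0$ and $\theta>18/\tau$, it has an eigenvalue with positive real part.

\item[$\circ$] {\em Noise.} The two recorded customers are both in slot 1, both in slot 2, or both in slot 3 with probabilities that are bounded away from zero near $\zeta=0$. For $\eta=0$ the recorded cost differences are then $(1,0)$, $(1,1)$ and $(0,1)$, up to a common shift. These points are not collinear, and this remains so for small $\eta$. Hence, for unit vectors $w$ and $\zeta_d$ near $0$, the conditional mean of $(w\cdot\chi_{d+1})^+$, which is half that of $|w\cdot\chi_{d+1}|$, is bounded away from zero.
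\end{itemize}

We now use a theorem of Pemantle \cite[Theorem 1]{PE}. Consider a recursion \eqref{eq:sa} with $f$ of class $C^2$, and a zero of $f$ at which the Jacobian has an eigenvalue with positive real part. If, near that zero, the noise is bounded and has the property in the last item, then the recursion converges to that zero with probability $0$. Thus $\PP(\zeta_d\to0)=0$.

If $F_d$ converges, then so does the bounded sequence $\zeta_d$. Since $\sum_d\chi_d/d$ converges a.s.\ while $\sum_d1/d$ diverges, the limit is a.s.\ a zero of $f$. It then corresponds to a logit equilibrium, and equals $0$ by the first item. We have obtained:

\begin{proposition}\label{prop:three}
There is an $\eta>0$ such that every $\eta$-regular instance with $\tau>0$ has $p^\circ$ as its only equilibrium, and, for every sufficiently large constant precision, the day profiles \eqref{eq:rule} a.s.\ do not converge.
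\end{proposition}

Now let $\psi$ be continuous and positive, and suppose that (M) fails. By continuity it fails on the set $0<t<x$. On compact sets $\psi$ is uniformly continuous and bounded away from zero. Within such a set, the instance is therefore $\eta$-regular, with $\Delta=b\,\psi(t_3,v)$, as soon as the rectangle $[t_1,t_3]\times[v,v+2b]$ is small enough. It remains to find arbitrarily small rectangles, within a fixed compact set, for which $\tau>0$.
\begin{itemize}
\item[$\circ$] Suppose that $\psi(s,v)<\psi(t,v)$ for some $s<t<v$. Subdividing $[s,t]$, we find arbitrarily close $t_1<t_3$ with $\psi(t_1,v)<\psi(t_3,v)$. Take $t_2$ between them. As $b\downarrow0$ we have $\Gamma_j=o(b)$, and $\tau/b\to2(\psi(t_3,v)-\psi(t_1,v))>0$.
\item[$\circ$] Otherwise $\varphi(t_3,\cdot)$ is not concave for some $t_3>0$, so that $\Gamma_3>0$ for some $v$ and $b$. A second difference with step $b$ is a sum, with weights $1,2,1$, of three second differences with step $b/2$. We can therefore make $b$ arbitrarily small, within the original interval, while keeping $\Gamma_3>0$. If then $t_1,t_2\uparrow t_3$, we get $\tau\to\Gamma_3>0$.
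\end{itemize}
Combining this with Theorem \ref{thm:post}, we arrive at a characterization. An {\em instance} for $\varphi$ means a choice of $\T$ and $\mu$, of $V$, $N$ and $B$ with finite second moments, and of a Lipschitz function to be added to $h$.

\begin{theorem}\label{thm:iff}
Let the marginal cost of delay $\psi$ be continuous and positive. The day profiles \eqref{eq:rule} converge a.s., in every instance and for every constant precision, if and only if {\rm (M)} holds. If {\rm (M)} fails, there is an instance with three customers, three slots and a unique equilibrium in which, for every sufficiently large constant precision, they a.s.\ do not converge.
\end{theorem}

The theorem does not assert that learning fails in every instance whose cost violates (M).

\section{Special cases}\label{sec:spec}
The first case is that of linear waiting and tardiness costs, $\varphi(t,x)=\alpha(x-t)+\beta x$ with $\alpha>0$ and $\beta\ge0$, to which any Lipschitz time preference may be added. Here $\psi=\alpha+\beta$, so (M) holds. Our results thus cover the games of \cite{GH,HK,JS}, restricted to a bounded admission period, and their counterparts with general service times or with slots. Rule \eqref{eq:rule} then only requires that the average virtual waiting time be posted as a function of the time of day. If $V$ is the work of $k$ initial customers, as in \cite{BKM}, then (U) holds when $k=0$ or when $B$ can be arbitrarily small.

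With finitely many slots and a fixed pool size, $c_F$ is a polynomial in $F$, and \eqref{eq:mon} says that the game is a continuously differentiable {\em stable game} in the sense of \cite{HS}. For such games the set of equilibria is globally asymptotically stable under the best-response, Brown--von Neumann--Nash and Smith dynamics \cite{HS}. Under (M), this conclusion now applies to the slotted arrival-time game.

Condition (M) also holds for $\varphi(t,x)=\alpha(x-t)+g(x)$, with $\alpha\ge0$ and $g$ Lipschitz, concave and nondecreasing. An example is a discounted reward for service, where $g(x)$ is a negative multiple of $\ee^{-\gamma x}$. With $\alpha=0$ we obtain an inequality that makes no reference to a game. Let $D_{FG}$ be the start of service of a customer who uses $F$ while the others use $G$. Then, for all such $g$,
\[
\E\,g(D_{FF})+\E\,g(D_{GG})\ \ge\ \E\,g(D_{FG})+\E\,g(D_{GF}).
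\]
By contrast, let $\varphi(t,x)=h(t)+g(x-t)$, with $g'$ bounded, continuous and positive. Then $\psi(t,x)=g'(x-t)$ satisfies (M) only if $g'$ is constant. By Theorem \ref{thm:iff}, among such waiting costs only the linear ones make \eqref{eq:rule} converge in every instance.

\medskip

We finish with two cases in which Proposition \ref{prop:three} applies without any adjustment of the time preference. In both, $\Delta_j$ and $\Gamma_j$ do not depend on $j$, so that $\tau=\Gamma_1$. The arrival time enters the cost only through a term $-\alpha t$, and the remaining part of \eqref{eq:cj} increases with $j$ at $p^\circ$. The three costs at $p^\circ$ can thus be made equal by choosing the distances between the slots.

For Vickrey's cost $\varphi(t,x)=\alpha(x-t)+\beta(t^\star-x)^++\gamma(x-t^\star)^+$, with $\alpha>\beta>0$, $\gamma>0$ and $t^\star>0$, take $b$ small and $v+2b$ slightly larger than $t^\star$. Then $\Delta_1=(\alpha-\beta)b$, while $\Gamma_1=(\beta+\gamma)(v+2b-t^\star)$ is positive and as small as we like. For the second case, take the pure waiting cost $x-t$ and two servers that serve a common FIFO line. Let them open at $v$ and $v+1$, with $v$ large, and let all service times be $2+\eta$. The three services start at $v$, $v+1$ and $v+2+\eta$, so that $\Delta_1=1$ and $\Gamma_1=\eta$.

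\begin{proposition}
With one server and Vickrey's cost, and also with two servers and linear waiting cost, there are three-customer, three-slot instances with a unique equilibrium in which, for every sufficiently large constant precision, the day profiles \eqref{eq:rule} a.s.\ do not converge.
\end{proposition}

\end{document}
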